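# A Short Proof of Stochastic Consensus on Digraphs With a Spanning Tree: Fixed Topology and Random Link Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the consensus theorems of Huang and Manton. The digraph has a spanning tree, the noise is a martingale difference sequence with bounded second moments, the initial state is square integrable, and the step sizes are square summable but not summable. Links may also fail with fixed probabilities less than one, provided that links and noises are independent of the past. One identity writes the state as a series of repeated averages of the accumulated noise. Together with two basic martingale theorems, it yields mean square and almost sure consensus in both models. No eigenvalue analysis, change of coordinates, Lyapunov equation or stochastic approximation theorem is used.**

***Index Terms*—Consensus, digraphs, link failures, martingales, repeated averaging, stochastic approximation.**

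## I. Introduction

In a consensus algorithm, each agent repeatedly moves its state toward the states reported by its neighbors. If the reports are noisy, the step size $a_t$ is made to decrease so that the noise can average out. The state vector then obeys

$$x_{t+1}=x_t+a_tBx_t+a_t\xi_t,\qquad t\ge0, \tag{1}$$

where $B$ describes the network and $\xi_t$ is the disturbance.

Huang and Manton [7] proved that, under the assumptions recalled below, all states converge to one random limit in mean square and almost surely (a.s.). They treat a fixed digraph with a spanning tree [7, Theorems 7 and 8] and the same digraph with independent link failures [7, Theorem 11]. Their proof splits off the zero eigenvalue of $B$. On the remaining coordinates it uses a Lyapunov equation for mean square convergence and the Kushner–Clark condition [10] for a.s. convergence. Link failures require two coupled moment recursions and a supermartingale argument.

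Other analyses are available for related models. Lyapunov functions are used for undirected networks in [9], for mean square convergence of general linear recursions in [2], and for a.s. convergence of nonlinear recursions in [12]. Fang, Chen and Wen [4] gave a simplified proof of a.s. consensus through the convergence theory of stochastic approximation. Huang [6] obtained mean square consensus without Lyapunov functions, through ergodic backward products of stochastic matrices.

This note replaces the stability analysis by the identity

$$x_t=S_t+\sum_{k\ge1}(M^k-M^{k-1})u_t^{(k)}.$$

Here $M$ is a fixed stochastic matrix, $S_t$ is a starting state plus the accumulated disturbance, and $u^{(k)}$ is obtained by averaging the sequence $S$ a total of $k$ times. Averaging preserves bounds and limits, and a spanning tree makes the coefficients absolutely summable. Hence $x_t$ inherits boundedness and convergence from the martingale $S_t$. One argument therefore covers both modes of convergence and both network models. It also shows that $E\sup_t|x_t|^2<\infty$.

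Several ingredients come from earlier work. The passage from $B$ to $M$ is uniformization [8], Lemma 3 is Doeblin's classical argument (see [11]), and Lemma 4 is a case of the Toeplitz lemma. Pathwise analysis through sums or weighted averages of the noise is well established [10], [14]. The closest argument we know is that of Bravo and Cominetti [1, Section 2]. They subtract a single running average of the noise from a nonexpansive iteration, and they also use the Toeplitz lemma. Their martingale theorem allows nonlinear maps but imposes an additional summability condition. Our expansion in powers of $M$ was suggested by the connection between averaged iterations and Bernoulli sums [3]. The contribution of this note is the identity above and the resulting proof, which we have not found in the literature.

Section II states the problem, and Section III derives the identity. Section IV proves convergence, and Section V treats link failures. Section VI compares the proof with earlier ones, and Section VII concludes.

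## II. The Consensus Problem and Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $\mathcal N=\{1,\dots,n\}$. The neighbors of agent $i$ form the set $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$.

(**A1**) $G$ has a spanning tree. That is, some node $r$ has a directed path to every other node. □

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $1_n$ for the column of ones, and $e_r$ for the $r$th unit row vector. A matrix is *stochastic* if it is nonnegative and its rows sum to one. An $n\times n$ stochastic matrix has norm at most $\sqrt n$.

### A. Noisy Measurements

Agent $i$ has state $x_t^i\in\mathbb R$, and $x_t=(x_t^1,\dots,x_t^n)^T$. For $k\in\mathcal N_i$, agent $i$ observes

$$y_t^{ik}=x_t^k+w_t^{ik}.$$

Collect the noises at time $t$ in a vector $\mathbf w_t$. Put $\mathcal F_t=\sigma(x_0,\mathbf w_0,\dots,\mathbf w_t)$, and let $\mathcal F_{-1}$ be trivial.

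(**A2**) $E[\mathbf w_t|\mathcal F_{t-1}]=0$ for $t\ge0$, $\sup_tE|\mathbf w_t|^2<\infty$, and $E|x_0|^2<\infty$. □

### B. The Algorithm

Call $B=(b_{ik})$ a *weight matrix* for $G$ if $b_{ik}>0$ for $k\in\mathcal N_i$, its other off-diagonal entries vanish, and $B1_n=0$. Given such a matrix, the agents use the rule

$$x_{t+1}^i=x_t^i+a_t\sum_{k\in\mathcal N_i}b_{ik}(y_t^{ik}-x_t^i), \tag{2}$$

where an empty sum is zero. This is (1) with $\xi_t^i=\sum_{k\in\mathcal N_i}b_{ik}w_t^{ik}$. The step sizes are deterministic.

(**A3**) $a_t>0$, $\sum_ta_t=\infty$, and $\sum_ta_t^2<\infty$. □

*Definition 1:* *Mean square consensus* holds if every $x_t$ is square integrable and $E|x_t-x^*1_n|^2\to0$ for some real random variable $x^*$. □

*Definition 2:* *Strong consensus* holds if $x_t\to x^*1_n$ a.s. for some real random variable $x^*$. □

### C. Martingale Facts

We use two theorems of Doob [5, Ch. 2]. If $\{S_t\}$ is a square integrable martingale in $\mathbb R^n$, then

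$$E\max_{s\le t}|S_s|^2\le4E|S_t|^2. \tag{3}$$

If also $\sup_tE|S_t|^2<\infty$, then $S_t$ converges a.s. to a finite limit.

## III. The Series Representation and Auxiliary Lemmas

This section is deterministic. Let $B$ be a weight matrix for $G$, fix $\beta>\max_i|b_{ii}|$, and set

$$M=I+B/\beta,\qquad D_0=I,\qquad D_k=M^k-M^{k-1}\quad(k\ge1).$$

The matrix $M$ is stochastic, and $M_{ik}>0$ whenever $k=i$ or $k\in\mathcal N_i$.

*Lemma 3:* Under (**A1**), the constant $K=\sum_{k\ge0}|D_k|$ is finite, and

$$\sum_{k\ge0}D_k=1_n\pi$$

for a probability row vector $\pi$ with $\pi B=0$.

*Proof:* Every node is reached from $r$ in fewer than $n$ steps, and $M$ has a positive diagonal. So column $r$ of $M^n$ is positive, and we can write

$$M^n=\delta1_ne_r+(1-\delta)R$$

with $0<\delta<1$ and $R$ stochastic. If a matrix $Z$ satisfies $Z1_n=0$, then $ZM^n=(1-\delta)ZR$, and again $(ZR)1_n=0$. Iterating gives, for $q\ge0$ and $0\le j<n$,

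$$|ZM^{qn+j}|=(1-\delta)^q|ZR^qM^j|\le\sqrt n\,|Z|(1-\delta)^q.$$

Taking $Z=M-I$ shows that $K<\infty$. Hence $M^k=D_0+\dots+D_k$ converges to a stochastic matrix $\Pi$. Taking $Z=I-1_ne_r$ shows that $\Pi=1_n\pi$ with $\pi=e_r\Pi$. Finally, $\Pi M=\Pi$ gives $\pi B=0$. □

*Lemma 4:* Let $\alpha_t\in[0,1]$ and $\sum_t\alpha_t=\infty$. If $v_{t+1}=(1-\alpha_t)v_t+\alpha_tu_t$ and $u_t\to u$ in $\mathbb R^n$, then $v_t\to u$.

*Proof:* By induction on $t\ge T$,

$$|v_t-u|\le|v_T-u|\prod_{s=T}^{t-1}(1-\alpha_s)+\sup_{s\ge T}|u_s-u|.$$

The product tends to zero because $\sum_s\alpha_s=\infty$. Let $t\to\infty$ and then $T\to\infty$. □

*Lemma 5:* Assume (**A1**), $a_t>0$, $\sum_ta_t=\infty$, and $\beta a_t\le1$ for $t\ge\tau$. Let $x_t$ satisfy (1) with arbitrary vectors $\xi_t$, and put

$$S_t=x_\tau+\sum_{s=\tau}^{t-1}a_s\xi_s,\qquad t\ge\tau. \tag{4}$$

Then:

(i) $|x_t|\le K\max_{\tau\le s\le t}|S_s|$ for all $t\ge\tau$.

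(ii) If $S_t\to S_\infty$, then $x_t\to(\pi S_\infty)1_n$.

*Proof:* Put $\alpha_t=\beta a_t$, so that $\alpha_t(M-I)=a_tB$. For $t\ge\tau$, define the repeated averages of $S$ by $u_t^{(0)}=S_t$ and

$$u_\tau^{(k)}=0,\qquad u_{t+1}^{(k)}=(1-\alpha_t)u_t^{(k)}+\alpha_tu_t^{(k-1)},\qquad k\ge1.$$

By induction on $t$, each $u_t^{(k)}$ is a convex combination of $0,S_\tau,\dots,S_t$. Hence

$$|u_t^{(k)}|\le\max_{\tau\le s\le t}|S_s|, \tag{5}$$

and $d_t=\sum_{k\ge1}D_ku_t^{(k)}$ converges absolutely. Since $D_1=M-I$ and $D_{k+1}=MD_k$ for $k\ge1$,

$$\begin{aligned}d_{t+1}&=(1-\alpha_t)d_t+\alpha_t\big[(M-I)S_t+Md_t\big]\\&=d_t+a_tB(S_t+d_t).\end{aligned}$$

Adding $S_{t+1}=S_t+a_t\xi_t$, we see that $S_t+d_t$ satisfies (1) for $t\ge\tau$. It equals $x_\tau$ at time $\tau$, so

$$x_t=\sum_{k\ge0}D_ku_t^{(k)},\qquad t\ge\tau. \tag{6}$$

Part (i) follows from (5) and (6).

If $S_t\to S_\infty$, then Lemma 4 and induction on $k$ give $u_t^{(k)}\to S_\infty$ for every $k$. The $k$th term of (6) has norm at most $|D_k|\sup_s|S_s|$, which is summable in $k$. We may therefore take the limit term by term, and $x_t\to\sum_kD_kS_\infty=1_n\pi S_\infty$. □

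## IV. Convergence in Mean Square and Almost Surely

We allow the size of the disturbance to depend on the state, so that the same theorem will cover link failures.

*Theorem 6:* Assume (**A1**) and (**A3**), and let $x_t$ satisfy (1) with a weight matrix $B$. Let $\{\mathcal F_t\}$ be any filtration such that $x_0$ is $\mathcal F_0$-measurable and each $\xi_t$ is $\mathcal F_t$-measurable. Suppose that $E|x_0|^2<\infty$ and, for a constant $C$,

$$E|\xi_t|^2\le C(1+E|x_t|^2)\quad(t\ge0),\qquad E[\xi_t|\mathcal F_{t-1}]=0\quad(t\ge1). \tag{7}$$

Then $E\sup_t|x_t|^2<\infty$, and both mean square and strong consensus hold, with

$$x^*=\pi\Big(x_0+\sum_{t\ge0}a_t\xi_t\Big). \tag{8}$$

*Proof:* By (1), (7) and induction, all $x_t$ and $\xi_t$ are square integrable. Choose $\tau\ge1$ such that $\beta a_t\le1$ for $t\ge\tau$. Then (4) is a square integrable martingale with respect to $\{\mathcal F_{t-1}\}_{t\ge\tau}$.

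Put $m_t=1+E|S_t|^2$. Lemma 5(i), inequality (3) and $K\ge1$ give $1+E|x_t|^2\le4K^2m_t$. By orthogonality of martingale increments,

$$m_{t+1}=m_t+a_t^2E|\xi_t|^2\le(1+4CK^2a_t^2)\,m_t.$$

Since $\sum_ta_t^2<\infty$, the sequence $m_t$ is bounded. Thus $S_t$ converges a.s. to a limit $S_\infty$, and (3) gives $E\sup_t|S_t|^2<\infty$.

Apply Lemma 5 to each sample path. Part (ii) gives strong consensus with $x^*=\pi S_\infty$, and part (i) gives $E\sup_t|x_t|^2<\infty$. As $|x_t-x^*1_n|\le2\sup_s|x_s|$ a.s., dominated convergence gives mean square consensus. Finally, $\pi B=0$ implies $\pi x_\tau=\pi(x_0+\sum_{t<\tau}a_t\xi_t)$, which proves (8). □

The next statement combines Theorems 7 and 8 of [7].

*Theorem 7:* If (**A1**)–(**A3**) hold, then rule (2) gives both mean square and strong consensus.

*Proof:* Here $\xi_t$ is a fixed linear function of $\mathbf w_t$, so (**A2**) implies (7). Apply Theorem 6. □

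Lemma 5 also gives the result of [7, Corollary 9] for noise that may have infinite variance. For this result alone we use Chow's theorem [5, Theorem 2.17]: if $\{\eta_t\}$ is a martingale difference sequence and $1\le p\le2$, then $\sum_t\eta_t$ converges a.s. on the event $\{\sum_tE[|\eta_t|^p|\mathcal F_{t-1}]<\infty\}$.

*Corollary 8:* Assume (**A1**), and let $1<p\le2$. Suppose that $E[\mathbf w_t|\mathcal F_{t-1}]=0$ for all $t$ and $\sup_tE[|\mathbf w_t|^p|\mathcal F_{t-1}]<\infty$ a.s. If $a_t>0$, $\sum_ta_t=\infty$ and $\sum_ta_t^p<\infty$, then rule (2) gives strong consensus.

*Proof:* By Chow's theorem, each coordinate of $\sum_ta_t\xi_t$ converges a.s. Since $a_t\to0$, Lemma 5(ii) applies for a large enough $\tau$. □

## V. Randomly Failing Communication Links

For $(k,i)\in\mathcal E$, let $\ell_t^{ki}$ be one if the link from $k$ to $i$ works at time $t$, and zero otherwise. Let $L_t$ be the array of these indicators. The algorithm of [7, Section V] is

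$$x_{t+1}^i=x_t^i+a_t\sum_{k\in\mathcal N_i}\ell_t^{ki}(y_t^{ik}-x_t^i). \tag{9}$$

(**A4**) There are constants $p_{ki}>0$ and $C_w<\infty$ such that, for all $t\ge0$ and $(k,i)\in\mathcal E$:

(i) $P(\ell_t^{ki}=1)=p_{ki}$;

(ii) $(L_t,\mathbf w_t)$ is independent of $(x_0,L_s,\mathbf w_s,\ s<t)$;

(iii) $E[w_t^{ik}\,|\,\ell_t^{ki}=1]=0$ and $E[|w_t^{ik}|^2\,|\,\ell_t^{ki}=1]\le C_w$. □

Assumption (A4) of [7] implies this one. It further requires that simultaneous links be independent, that simultaneous noises be conditionally independent, and that the noise vanish on failed links.

*Theorem 9:* If (**A1**), (**A3**) and (**A4**) hold, then rule (9) gives strong consensus. If also $E|x_0|^2<\infty$, it gives mean square consensus.

*Proof:* Suppose first that $E|x_0|^2<\infty$. Let $B_t$ have $(i,k)$ entry $\ell_t^{ki}$ for $k\in\mathcal N_i$, no other nonzero off-diagonal entries, and zero row sums. Then $B=EB_t$ does not depend on $t$ and is a weight matrix for $G$. Rule (9) is (1) with

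$$\xi_t=(B_t-B)x_t+v_t,\qquad v_t^i=\sum_{k\in\mathcal N_i}\ell_t^{ki}w_t^{ik}.$$

The matrices $B_t$ range over a fixed finite set, so $|B_t-B|\le c$ for a constant $c$. By (**A4**)(iii), $Ev_t=0$ and $E|v_t|^2\le n^3C_w$. Therefore

$$E|\xi_t|^2\le2c^2E|x_t|^2+2n^3C_w,$$

and these moments are finite by induction.

Take $\mathcal F_t=\sigma(x_0,L_s,\mathbf w_s,\ s\le t)$. For $t\ge1$, the state $x_t$ is $\mathcal F_{t-1}$-measurable, while $(B_t-B,v_t)$ has mean zero and is independent of $\mathcal F_{t-1}$. Hence $E[\xi_t|\mathcal F_{t-1}]=0$, and Theorem 6 gives both conclusions.

For a general $x_0$, apply this result to the initial state $x_0\mathbf 1_{\{|x_0|\le j\}}$, for $j=1,2,\dots$. This replacement preserves (**A4**) and leaves the trajectory unchanged on $\{|x_0|\le j\}$. These events cover the sample space, so strong consensus follows. □

*Remark:* The condition $E|x_0|^2<\infty$ is implicit in the mean square assertion of [7, Theorem 11], since the definition of mean square consensus requires it at $t=0$. Theorem 9 therefore contains that theorem in full.

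## VI. Comparison With Earlier Proofs

The shortest route to Theorems 7 and 9 that we can assemble from earlier work, such as [2], [7] and [12], has six steps:

1. Locate the spectrum of $B$.
2. Separate the consensus direction from a stable complement.
3. Solve a Lyapunov equation and derive a drift inequality.
4. Solve the resulting moment recursion to get mean square convergence on the complement.
5. Apply an almost supermartingale theorem [13] to get a.s. convergence on the complement.
6. Apply martingale convergence in the consensus direction.

Lemma 3 takes the place of step 1, and it is itself one of the usual ways to prove that step. Theorem 6 corresponds to step 6, applied to the whole accumulated disturbance. Steps 2–5 are replaced by identity (6), Lemma 4 and Doob's inequality. Mean square convergence then follows from a.s. convergence by domination, and link failures require only a check of (7).

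The method relies on linearity and on a mean matrix $B$ that is constant in time. We do not address the switching topologies of [6], the signed networks of [2], or the necessary noise condition in [7, Lemma 6], which the convergence theorems do not need.

## VII. Conclusion

On a digraph with a spanning tree, the state of the noisy consensus algorithm is, once the step sizes are small, an absolutely summable combination of repeated averages of the accumulated disturbance. Under the noise and step size assumptions of Huang and Manton, this disturbance is a martingale bounded in mean square. Their consensus theorems, with or without link failures, follow directly.
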